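# Volume of the Integer Hull of a Partitioned Assignment Problem with Linear-Size Block Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be the set of $n\times n$ doubly stochastic matrices with prescribed integer sums $r_1,\dots,r_4$ on the blocks of a $2\times2$ partition, and let $Q$ be its integer hull. Assuming that every $r_t\ge\rho n$ for a fixed $\rho>0$, we determine the fraction of the volume of $P$ lying outside $Q$, up to a factor $e^{o(n^2)}$. When all $r_t=n/4$, this fraction is $\big((1+o(1))/(4e\ln n)\big)^{n^2/4}$. We prove two further results under the same assumption $r_t\ge\rho n$, for large $n$. All the valid inequalities with integer coefficients bounded by a small constant times $n/\ln n$ together cut off at most a fraction $e^{-n^2}$ of $P\setminus Q$. Every matrix in $P$ whose entries are at least a large constant times $n^{-3/2}$ belongs to $Q$, and the exponent $3/2$ is best possible.

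**Key Words:** Constrained assignment problem, exact matching, integer hull, volume, Birkhoff–von Neumann theorem.

# 1 Introduction

An assignment of order $n$ is a perfect matching between a set $I$ of $n$ rows and a set $J$ of $n$ columns. We regard it as a set of cells of the array $I\times J$, or as a permutation matrix. For a matrix $x$ and a set $A$ of cells, write $x(A)=\sum_{p\in A}x_p$.

Fix partitions $I=I_1\cup I_2$ and $J=J_1\cup J_2$ with $|I_1|=n_1$, $|J_1|=n_2$. They divide the array into the blocks $B_1=I_1\times J_1$, $B_2=I_1\times J_2$, $B_3=I_2\times J_2$, $B_4=I_2\times J_1$. For an integer $r_1$, let $P$ be the solution set of

$$\sum_{j\in J}x_{ij}=1\quad(i\in I),\qquad \sum_{i\in I}x_{ij}=1\quad(j\in J),\qquad x\ge0, \tag{1}$$

$$x(B_1)=r_1. \tag{2}$$

Every $x\in P$ has $x(B_t)=r_t$, where $r_2=n_1-r_1$, $r_4=n_2-r_1$ and $r_3=n-r_1-r_2-r_4$. The integer points of $P$ are called *solution matchings*, and $Q$ denotes their convex hull.

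This is the *partitioned case* of the assignment problem with a 0–1 side constraint. Alfakih, Yi and Murty [2] reduced the exact matching problem in an arbitrary bipartite graph to linear optimization over $Q$. They gave two exponentially large classes of facets of $Q$, both with coefficients $0,\pm1$, and showed by an example that these do not describe $Q$.

Later work has shown that polytopes of this kind are complicated. Jia, Svensson and Yuan [7] proved that the exact bipartite matching polytope has exponential extension complexity. Nägele, Nöbel and Zenklusen [10] proved that the related polytope with a parity constraint has facets requiring coefficients of linear size.

These results do not say how much of $P$ has to be removed. We therefore ask: *what fraction of the volume of $P$ lies outside $Q$, and how much of it is cut off by inequalities like those of [2]?*

Volume was proposed as a way of comparing relaxations by Lee and Morris [8]; see the survey [9]. The asymptotic volume of the polytope (1) was found by Canfield and McKay [6], and the volume of $P$ can be estimated by the formula of Barvinok and Rudelson [3]. Both methods start from a linear description, which is not available for $Q$. We know of no earlier estimate of the volume of $P\setminus Q$.

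The question also has a meaning for random assignments, since $x\in Q$ says that $x$ is realized by a lottery over assignments which all meet the quota (2). Budish, Che, Kojima and Milgrom [5] proved that such lotteries exist when the constraint sets form two laminar families. The block $B_1$ crosses both rows and columns, so their theorem does not apply. Akbarpour and Nikzad [1] allow further constraints, but meet them only approximately.

We answer the question when all four $r_t$ are at least a fixed multiple of $n$. The missing fraction is $(\Theta(1/\ln n))^k$, where

$$k=r_1r_3+r_2r_4+2\min\{r_1,r_3\}\min\{r_2,r_4\},$$

and Theorem 1 also determines the constant. Thus almost every point of $P$ can be realized exactly. Theorem 2 shows that almost all of the remaining points satisfy every valid inequality with small integer coefficients, including both classes of [2]. Theorem 3 gives a simple sufficient condition for membership in $Q$.

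# 2 The Results

Throughout, $\rho>0$ is fixed, $r_t\ge\rho n$ for $t=1$ to $4$, and $n$ is sufficiently large in terms of $\rho$. All $O(\cdot)$ and $o(\cdot)$ estimates are uniform over the $r_t$ and over the points of $P$.

By transposing and renaming, we may assume that $I_1$ is a smallest set among $I_1,I_2,J_1,J_2$. This means

$$r_1\le r_3,\qquad r_2\le r_4. \tag{3}$$

Define

$$k_1=r_1(n-n_2)=r_1r_2+r_1r_3,\qquad k_2=r_2n_2=r_1r_2+r_2r_4,\qquad k=k_1+k_2.$$

So $k$ is the number of cells that are forbidden once we decide which $r_1$ rows of $I_1$ are to be matched into $J_1$.

The polytope $P$ has dimension $n^2-2n$ [2, Theorem 2]. We write $\operatorname{vol}$ for volume in this dimension, and $\nu(X)=\operatorname{vol}X/\operatorname{vol}P$ for $X\subseteq P$. Let $\bar x\in P$ be the point with $\bar x_p=r_t/|B_t|$ for $p\in B_t$. Its entries lie between $\rho/n$ and $1/(\rho n)$.

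The *level* of a perfect matching $M$ is $h(M)=|M\cap B_1|$. If $h(M)=r_1+j$, the numbers of cells of $M$ in the four blocks are

$$r_1+j,\quad r_2-j,\quad r_3+j,\quad r_4-j. \tag{4}$$

In particular, two perfect matchings whose levels differ by $j>0$ differ in at least $2j$ rows.

## 2.1 Volume Estimates for Subsets of $P$

We compare subsets of $P$ with products of simplices. Partition the cells into at most 20 sets $A$, and choose weights $n^{-3}\le\omega_p\le n^3$. Let

$$\Omega=\Big\{x\ge0:\ \sum_{p\in A}x_p/\omega_p\le1\text{ for every part }A\Big\}.$$

Its $n^2$-dimensional volume is $\operatorname{Vol}\Omega=\prod_p\omega_p/\prod_A|A|!$. Its centroid has the coordinates $\omega_p/(|A|+1)$, $p\in A$.

**Lemma 1** *We have $\operatorname{vol}(P\cap\Omega)\le n^{O(n)}\operatorname{Vol}\Omega$. If the centroid of $\Omega$ lies in $P$, then also $\operatorname{vol}(P\cap\Omega)\ge n^{-O(n)}\operatorname{Vol}\Omega$.*

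**Proof.** The sum of $\Omega$ and the cube $[0,n^{-7}]^{n^2}$ is contained in $(1+n^{-2})\Omega$, whose volume is at most $e\operatorname{Vol}\Omega$. The cube contains a $2n$-dimensional ball of radius $n^{-7}/2$ orthogonal to $P$. This ball has volume $n^{-O(n)}$, and the first assertion follows.

The second assertion is a case of Spingarn's inequality [11]; we include the argument. Project $\Omega$ onto the $2n$-dimensional space orthogonal to $P$. The image has diameter at most $n^4$, so its volume $V$ is at most $n^{O(n)}$. The volume $f(u)$ of the fiber over $u$ is log-concave, by the Brunn–Minkowski inequality. Let $u$ be the image of a uniform random point of $\Omega$. Two applications of Jensen's inequality give

$$\ln f(\mathbb Eu)\ge\mathbb E\ln f(u)\ge-\ln\mathbb E\,[1/f(u)]=\ln(\operatorname{Vol}\Omega/V).$$

The fiber over $\mathbb Eu$ is $P\cap\Omega$. ∎

Take the four blocks as parts, first with $\omega_p=r_t$ and then with $\omega_p=(|B_t|+1)\bar x_p$. Lemma 1 and Stirling's formula give

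$$\operatorname{vol}P=e^{O(n\ln n)}\prod_{t=1}^4\frac{r_t^{|B_t|}}{|B_t|!}=e^{O(n\ln n)}\prod_p(e\bar x_p). \tag{5}$$

Next take as parts a set $A$ with weight $\mu$, and its complement with weight $n$. There are at most $2^{n^2}$ sets $A$. Hence, for $1\le\mu\le n$ and $1\le b<n^2$,

$$\nu\{x\in P:\ x(A)\le\mu\text{ for some }A\text{ with }|A|=b\}\le e^{O(n^2)}(n\mu/b)^b. \tag{6}$$

## 2.2 The Volume of $P\setminus Q$

### 2.2.1 A Class of Valid Inequalities

Choose positive integers $d_1,d_2$ with $d=d_1+d_2\le\min_tr_t$. Let $Z$ be a simple cycle of $4d$ cells whose nodes run through $I_1,J_1,I_2,J_2$, in this order, $d$ times. It is the union of two matchings,

$$Z^+=Z\cap(B_1\cup B_3),\qquad Z^-=Z\cap(B_2\cup B_4).$$

Let $L$ consist of the cells outside $Z$ that lie in a row or a column of $Z$. Let $I_1',I_2',J_1',J_2'$ be what remains of $I_1,I_2,J_1,J_2$ when these rows and columns are deleted. Partition $I_1'$ into sets $S,T$ with $|S|=r_1-d_2$ and $|T|=r_2-d_1$. Put $W_1=S\times J_2'$ and $W_2=T\times J_1'$.

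**Lemma 2** *For every $z\in Z^+$, the following inequality is valid for $Q$:*

$$d_1x_z\le x(W_1)+d_1x(L). \tag{7}$$

**Proof.** It suffices to consider a solution matching that contains $z$ and avoids $L$. It must contain all of $Z^+$, which has $d$ cells in $B_1$. Hence at most $r_1-d$ rows of $S$ are matched into $J_1'$. At least $|S|-(r_1-d)=d_1$ of them are matched into $J_2'$. ∎

We now construct points of $P$ on which to test (7). Given $0\le w_i\le d_i$ for $i=1,2$, put $\theta=(d_2+w_1-w_2)/d\in[0,1]$. Let $y(w_1,w_2)$ equal $\theta$ on $Z^+$, $1-\theta$ on $Z^-$, and $0$ on $L$. On each of the six remaining rectangles let it be constant, with the following total.

| | $J_1'$ | $J_2'$ |
|---|---|---|
| $S$ | $r_1-d_2-w_1$ | $w_1$ |
| $T$ | $w_2$ | $r_2-d_1-w_2$ |
| $I_2'$ | $r_4-(1-\theta)d$ | $r_3-\theta d$ |

The rows of this table sum to $|S|,|T|,|I_2'|$, and its columns sum to $|J_1'|,|J_2'|$. The total on $B_1$ is $\theta d+r_1-d_2-w_1+w_2=r_1$. So $y(w_1,w_2)\in P$.

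For example, let $n=8$, $I_1=J_1=\{1,2,3,4\}$, $r_1=2$ and $d_1=d_2=1$. Take $S=\{3\}$ and

$$Z^+=\{(1,1),(5,5),(2,2),(6,6)\},\qquad Z^-=\{(5,1),(2,5),(6,2),(1,6)\}.$$

For $z=(1,1)$, inequality (7) reads $x_{11}\le x_{37}+x_{38}+x(L)$. At $y(0,0)$ its two sides are $1/2$ and $0$.

### 2.2.2 The Asymptotic Formula

Define

$$\Gamma=\Big(\frac{n_1}{r_1}\Big)^{r_1n_2}\Big(\frac{n_1}{r_2}\Big)^{r_2(n-n_2)},\qquad \Phi=\Gamma\prod_{i=1}^2\left(\frac{n_1k_i^2}{4e\,r_1r_2\,k\,n\ln n}\right)^{k_i}.$$

Note that $\ln\Phi=-k\ln\ln n+O(n^2)$.

**Theorem 1** *Suppose that all $r_t\ge\rho n$ and that (3) holds. Then $\nu(P\setminus Q)=e^{o(n^2)}\Phi$ as $n\to\infty$. In particular, if all $r_t=n/4$, then*

$$1-\frac{\operatorname{vol}Q}{\operatorname{vol}P}=\left(\frac{1+o(1)}{4e\ln n}\right)^{n^2/4}.$$

For a positive integer $\Delta$, let $P_\Delta$ be the set of points of $P$ satisfying every inequality $ax\ge a_0$ that is valid for $Q$ and has integer coefficients $|a_p|\le\Delta$. The points of $P_1$ satisfy both classes of facet-inducing inequalities of [2].

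**Theorem 2** *There is a constant $\beta=\beta(\rho)>0$ such that the following hold when all $r_t\ge\rho n$ and $n$ is sufficiently large.*

**(i)** *If $\Delta\le\beta n/\ln n$, then $\nu(P\setminus P_\Delta)\le e^{-n^2}\nu(P\setminus Q)$.*

**(ii)** *If $\Delta\ge n/\ln n$, then $\nu(P\setminus P_\Delta)\ge e^{-o(n^2)}\nu(P\setminus Q)$.*

**Theorem 3** *Suppose that all $r_t\ge\rho n$ and $n$ is sufficiently large. Every $x\in P$ with all entries at least $320\rho^{-3}n^{-3/2}$ belongs to $Q$. Some $x\in P\setminus Q$ has all entries at least $(\rho/30)n^{-3/2}$.*

These theorems are proved in Section 2.3. Here we establish the lower bound on the volume.

**Lemma 3** *Let $d_i=\lfloor k_i/(4n\ln n)\rfloor$. The set of points of $P$ violating one of the inequalities (7) has measure $\nu$ at least $e^{-o(n^2)}\Phi$.*

**Proof.** Fix $0<\gamma<1$. Put $w_i=(1-\gamma)d_i^2/d$ and

$$y=(1-1/n)\,y(w_1,w_2)+\bar x/n.$$

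Then $\theta-w_1/d_1=\gamma d_2/d$, which is bounded away from zero.

Partition the cells into the six rectangles of the table and the intersections of $Z$ and $L$ with the four blocks. The point $y$ is constant on each part $A$. Define $\Omega$ by $\omega_p=(|A|+1)y_p$, so that its centroid is $y$.

Let $x\in P\cap\Omega$. Then $x(A)\le(1+1/|A|)\,y(A)$ for each part. Since $\bar x(L)\le4d$, we get

$$x(L)\le8d/n=o(1),\qquad x(W_1)\le w_1+O(1),\qquad x(Z^-)\le2d(1-\theta)+O(1).$$

The $2d$ rows of $Z$ have total $2d$, so $x(Z^+)\ge2d\theta-O(1)$. Hence some $z\in Z^+$ has $x_z\ge\theta-o(1)$, and $x$ violates (7) for this $z$.

By Lemma 1, Stirling's formula and (5),

$$\nu(P\cap\Omega)\ge e^{-o(n^2)}\prod_p y_p/\bar x_p.$$

We evaluate the ratios $y_p/\bar x_p$.

1. On $L$ the ratio is $1/n$. These cells contribute at least $n^{-4dn}\ge e^{-k}$. The cells of $Z$ contribute at least $n^{-4d}$.
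2. On $I_2'\times J_1'$ and $I_2'\times J_2'$ the ratio is $1+o(1)$.
3. On $S\times J_1'$ it is $(1+o(1))n_1/r_1$, and on $T\times J_2'$ it is $(1+o(1))n_1/r_2$. These cells contribute $e^{o(n^2)}\Gamma$.
4. On $W_i$ we have $\bar x_p=r_1r_2/(n_1k_i)$ and $y_p=(1+o(1))w_i/k_i$. So the ratio is
$$(1-\gamma+o(1))\,\frac{n_1k_i^2}{4r_1r_2\,k\,n\ln n}.$$
This is of order $1/\ln n$, and $|W_i|=k_i-O(n^2/\ln n)$. Replacing the exponent $|W_i|$ by $k_i$ therefore changes the product by a factor $e^{o(n^2)}$.

Thus $\nu(P\cap\Omega)\ge e^{-o(n^2)}(1-\gamma)^k\Phi$. Since $\gamma$ can be arbitrarily small, the lemma follows. ∎

## 2.3 A Rounding Procedure

For the upper bound we show that almost every point $x\in P\setminus Q$ has small mass on sets like $L,W_1,W_2$ above. We take a cost function separating $x$ from $Q$ and try to round an optimum over $P$ to a cheap solution matching. The rounding must fail, and its failure produces the sets. The idea of following part of an alternating cycle between two Lagrangian optima comes from Berger, Bonifaci, Grandoni and Schäfer [4]; see also Yuster [12].

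A *switch* on a matching $N$ replaces at most eight cells of $N$ by another matching of the same rows and columns. It is *lowering* if it decreases the number of cells in $B_1$ by exactly one, and *raising* if it increases that number by exactly one. Its *cost* under a matrix $c$ is the cost of the new cells minus the cost of the old ones. For instance, exchanging the columns of a cell of $B_1$ and a cell of $B_3$ is lowering. Doing so for $B_2$ and $B_4$ is raising.

**Lemma 4** *Let $0<\varepsilon\le\rho/20$ and $n\ge80/\rho$. Let $x\in P\setminus Q$, and suppose that every set $A$ with $x(A)\le2/\varepsilon$ has $|A|\le\varepsilon n^2/2$. Then there are a matrix $c\ge0$ with $cx<1$, a set $L$ of cells, a matching $N$, and integers $0\le m\le\varepsilon n$ and $d_1,d_2\ge1$ with the following properties.*

**(a)** *$d_1+d_2\le m/2+2$, $\ x(L)\le2/\varepsilon$, and $|L|\ge(2-3\varepsilon)mn$.*

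**(b)** *$\rho n/2\le r_t-5m-20\le|N\cap B_t|\le r_t$ for $t=1$ to $4$.*

**(c)** *Every lowering switch on $N$ costs at least $(1-2\varepsilon)/d_1$. Every raising switch on $N$ costs at least $(1-2\varepsilon)/d_2$.*

*If $x\notin P_\Delta$, we may also require $\min\{d_1,d_2\}\le16\Delta$.*

**Proof.** **Step 1: The costs.** Choose $a$ with $ax<\min_{y\in Q}ay$. If $x\notin P_\Delta$, choose it integral with $|a_p|\le\Delta$. Let $g>0$ be the difference between the minima of $a$ over $Q$ and over $P$. An optimal dual solution for the minimum over $P$ gives nonnegative reduced costs, which we write as

$$g\,c_{ij}=a_{ij}-\alpha_i-\alpha'_j-\lambda\,\mathbf 1[(i,j)\in B_1]. \tag{8}$$

The minimum of $c$ is $0$ over $P$ and $1$ over $Q$, and $cx<1$.

Decompose a point of $P$ of cost zero into permutation matrices. They all have cost zero and their average level is $r_1$, but none has level $r_1$. Take one on each side of $r_1$, and exchange the cycles of their symmetric difference one at a time. This yields perfect matchings $M^-,M^+$ of cost zero which differ by a single cycle and satisfy $h(M^-)<r_1<h(M^+)$.

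Label the columns so that $M^-$ is the diagonal, and regard the cell $(u,v)$ as an arc from $u$ to $v$ of length $c_{uv}$. Then $M^+\setminus M^-$ is a directed cycle $z_0,\dots,z_{q-1}$.

**Step 2: A root.** The cells with $c_p\ge\varepsilon/2$ have $x$-mass less than $2/\varepsilon$, so there are at most $\varepsilon n^2/2$ of them. Hence for some $s$, row $s$ and column $s$ together contain at most $\varepsilon n$ of them. Let $\delta(u)$ be the distance from $s$ to $u$, and put

$$c'_{uv}=c_{uv}+\delta(u)-\delta(v)\ge0.$$

The costs $c$ and $c'$ agree on every doubly stochastic matrix. In particular $c'x<1$, and $c'$ vanishes on $M^-\cup M^+$. Every node can be reached from $s$ along arcs with $c'=0$.

Call a cell $p$ *cheap* if $c'_p<\varepsilon$. Since $c'_{us}\le c_{us}+c_{su}$, all but at most $\varepsilon n$ cells of column $s$ are cheap. Call a row *open* if it has more than $\varepsilon n$ cheap cells, and *closed* otherwise. Let $m'$ be the number of closed rows.

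**Step 3: From $M^-$ to $M^+$.** Take a simple path $s=u_0,\dots,u_b$ with $c'=0$ which meets the cycle only in its last node. Number the cycle so that $u_b=z_0$.

Start from $M^-\setminus\{(s,s)\}$, in which row $s$ is free. In a *move*, the free row takes a specified column, and the row that held this column becomes free. Make moves with the columns $u_1,\dots,u_b$, then $z_1,\dots,z_{q-1}$, and then $u_b,\dots,u_1$. The first and last lists are empty if $b=0$.

We obtain a sequence of matchings with $n-1$ cells, all avoiding column $s$. The last one is contained in $M^+$. They use only cells of the path, the cycle and the diagonal, so they have $c'$-cost zero.

Complete the first matching to $M^-$ and the last to $M^+$. Complete every other one whose free row $w$ is open, as follows. If $(w,s)$ is cheap, add it. Otherwise the columns of the cheap cells of row $w$ are held by more than $\varepsilon n$ rows. One of these rows, say $u$ holding column $j$, has $(u,s)$ cheap. Replace $(u,j)$ by $(w,j)$ and $(u,s)$.

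Each completion costs less than $2\varepsilon<1$, so none has level $r_1$. Hence there are two successive completions $N^-,N^+$ with $h(N^-)<r_1<h(N^+)$. All the rows that are free strictly between them are closed. Each completion changes its free row and at most one other row. So $N^-$ and $N^+$ differ in at most $m'+4$ rows.

**Step 4: The set $L$.** Repeat Steps 2 and 3 with rows and columns interchanged. We get costs $c''$, a number $m''$ of closed columns, and a second pair $N^-,N^+$. Let $m=\min\{m',m''\}$, and keep the pair belonging to this minimum. Put

$$d_1=h(N^+)-r_1,\qquad d_2=r_1-h(N^-).$$

By (4), $2(d_1+d_2)\le m+4$.

Let $L$ consist of the cells with $c'_p\ge\varepsilon$ in $m$ of the closed rows, and the cells with $c''_p\ge\varepsilon$ in $m$ of the closed columns. Since $c'x<1$ and $c''x<1$, we have $x(L)\le2/\varepsilon$. Hence $(1-\varepsilon)mn\le|L|\le\varepsilon n^2/2$, which gives $m\le\varepsilon n$. It follows that

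$$|L|\ge2(1-\varepsilon)mn-m^2\ge(2-3\varepsilon)mn.$$

This proves (a).

**Step 5: The matching $N$.** The matching $N^-\cap N^+$ has at least $n-m-4$ cells. By (4), at most $r_t$ of them lie in $B_t$, for each $t$.

Take a maximal family of lowering switches on $N^-\cap N^+$ that replace pairwise disjoint sets of cells and each cost less than $(1-2\varepsilon)/d_1$. It has fewer than $d_1$ members. Otherwise, applying $d_1$ of them to $N^+$ would give a solution matching of cost less than 1. Likewise, using $N^-$, a maximal disjoint family of raising switches that each cost less than $(1-2\varepsilon)/d_2$ has fewer than $d_2$ members.

Obtain $N$ from $N^-\cap N^+$ by deleting the cells replaced in either family. At most $8(d_1+d_2)\le4m+16$ cells are deleted. So $|N|\ge n-5m-20$, where $5m+20\le\rho n/2$. This gives (b), and maximality gives (c).

**Step 6: Bounded coefficients.** Suppose that $a$ is integral with $|a_p|\le\Delta$. By (8), if a switch changes the level by $\sigma$, then $g$ times its cost is an integer minus $\sigma\lambda$. For a two-cell switch, this integer has absolute value at most $4\Delta$, and $|\sigma|\le1$.

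By (b) and (c), $N$ admits a lowering and a raising two-cell switch, both of positive cost. Therefore $|\lambda|<4\Delta$, and every two-cell switch costs at most $8\Delta/g$. Every cell outside $M^-$ is introduced by a two-cell switch on $M^-$, and $c$ vanishes on $M^-$. Hence $c_p\le8\Delta/g$ for all $p$.

For $j=0,\dots,q-1$, consider the permutation with the cycle $z_0,\dots,z_j$ that fixes every other node. These permutations lead from $M^-$ to $M^+$ by two-cell switches, so one of them is a solution matching. It has at most one cell of positive cost. Thus $1\le8\Delta/g$.

Finally, the least positive elements of $\mathbb Z+\lambda$ and $\mathbb Z-\lambda$ have sum at least 1. So either all lowering switches on $N$, or all raising switches on $N$, cost at least $1/(2g)\ge1/(16\Delta)$. Replacing the corresponding $d_i$ by $\min\{d_i,16\Delta\}$ preserves (a) to (c). ∎

**Proof of Theorem 3.** Let $C=320\rho^{-3}$, and suppose that $x\in P\setminus Q$ has all entries at least $Cn^{-3/2}$. Put $\varepsilon=\rho/20$. A set of $x$-mass at most $2/\varepsilon$ has at most $2n^{3/2}/\varepsilon$ cells, so Lemma 4 applies. By (a), $m\le2\sqrt n/\varepsilon$ and $d_1\le2\sqrt n/\varepsilon$.

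Each pair of cells from $N\cap B_1$ and $N\cap B_3$ defines a lowering switch. There are at least $\rho^2n^2/4$ such pairs, and different pairs introduce disjoint sets of cells. By (c), the two cells introduced by a pair cost at least $1/(2d_1)\ge\varepsilon/(4\sqrt n)$ together. Hence

$$cx\ge Cn^{-3/2}\cdot\frac{\rho^2n^2}{4}\cdot\frac{\varepsilon}{4\sqrt n}=1,$$

a contradiction.

For the second assertion, use Section 2.2.1 with $d_1=d_2=\lceil\sqrt n\rceil$. Let $x=(1-\eta)\,y(0,0)+\eta\bar x$, where $\eta=1/(30\sqrt n)$. Its entries are at least $\eta\rho/n$. For $z\in Z^+$,

$$x(W_1)/d_1+x(L)\le\eta\big(\sqrt n+8\lceil\sqrt n\rceil\big)\le1/3<(1-\eta)/2\le x_z.$$

So $x$ violates (7). ∎

For Theorems 1 and 2 we need to know where the expensive cells lie. Put $\ell=\ln\ln n$. Call $x\in P$ *regular* if

$$x(A)>2\ell\quad\text{whenever }|A|\ge n^2\ell^2/\ln n, \tag{9}$$

$$x(A)>8n\ell^3/\ln n\quad\text{whenever }|A|\ge k+n^2/\sqrt\ell. \tag{10}$$

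By (6), condition (9) fails on a set of measure at most $\exp(-(1-o(1))n^2\ell^2)$. Condition (10) fails on a set of measure at most $\exp(-k\ell-n^2\sqrt\ell+O(n^2\ln\ell))$. Therefore

$$\nu\{x\in P:\ x\text{ is not regular}\}\le\Phi\exp(-n^2\sqrt\ell/2). \tag{11}$$

Put $k_i'=\lfloor k_i-n^2/\sqrt{\ln n}\rfloor$. A *rectangle* is the product of a set of rows and a set of columns.

**Lemma 5** *Let $x\in P\setminus Q$ be regular. There are positive integers $d_1,d_2\le n$, pairwise disjoint sets $L,W_1,W_2$ of cells, and a set $E$ of $o(n^2)$ cells, with the following properties.*

**(i)** *$x(L)\le2\ell$, and $(4-6/\ell)\,n(d_1+d_2)-8n\le|L|\le n^2\ell^2/\ln n$.*

**(ii)** *$|W_i|=k_i'$, and $\sum_{p\in W_1\cup W_2}x_p/\omega_p\le1$. Here $\omega_p=d_i/(1-3/\ell)$ on $W_i\setminus E$, and $\omega_p=8d_i$ on $W_i\cap E$.*

**(iii)** *$W_1$ differs in $o(n^2)$ cells from a rectangle in $B_2$ or in $B_4$, the latter only if $r_4=r_2+o(n)$. Likewise, $W_2$ differs in $o(n^2)$ cells from a rectangle in $B_1$ or in $B_3$, the latter only if $r_3=r_1+o(n)$.*

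*If $x\notin P_\Delta$, we may also require $\min\{d_1,d_2\}\le16\Delta$.*

**Proof.** By (9), Lemma 4 applies with $\varepsilon=1/\ell$. Together with (9), it gives (i), the last assertion, and $m,d_1,d_2\le n\ell^2/\ln n$.

Put $\tau=\ln n/(8n\ell^3)$, so that $8\tau\le\varepsilon/d_i$. Let $H=\{p:c_p\ge\tau\}$. Then $x(H)<1/\tau$, and (10) gives

$$|H|\le k+o(n^2). \tag{12}$$

Let $V_t=N\cap B_t$, with indices modulo 4. By (b), $|V_t|=r_t-O(n\ell^2/\ln n)$. For $u,v\in N$, let the *arc* $uv$ be the cell in the row of $u$ and the column of $v$. Write $V_tV_{t'}$ for the rectangle of arcs from $V_t$ to $V_{t'}$, and $\eta_{tt'}$ for the fraction of them lying in $H$.

A directed cycle of at most eight arcs is a switch on $N$. It changes the level by the number of its arcs from $V_2$ to $V_1\cup V_4$, minus the number of its arcs from $V_1$ to $V_2\cup V_3$. So the cycles that visit the classes $V_t$ in one of the orders

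$$(1,3),\quad(1,2,3),\quad(1,3,4),\quad(1,2,3,4),\quad(1,1,2,2,3,3,4,4) \tag{13}$$

are lowering. By (c), the arcs of such a cycle have total cost at least $(1-2\varepsilon)/d_1$. In particular, one of them lies in $H$.

The substitution $1\leftrightarrow2$, $3\leftrightarrow4$ corresponds to interchanging $J_1$ and $J_2$. It preserves (3), and turns each statement below about lowering cycles into the corresponding statement about raising cycles.

*The number of expensive cells.* Let $R_1$ be the union of $V_1V_3$, $V_3V_1$ and the four rectangles $V_tV_{t+1}$. Let

$$H_1=\{p\in R_1:\ c_p\ge1/(8d_1)\}\subseteq H.$$

Every cycle of order $(1,3)$ or $(1,2,3,4)$ has an arc in $H_1$. The cycles of the first kind are arc-disjoint. Averaging over those of the second kind shows that the densities of $H_1$ in the four rectangles $V_tV_{t+1}$ sum to at least 1. By (3), every $r_tr_{t+1}\ge r_1r_2$. Hence

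$$|H_1|\ge|V_1||V_3|+\min_t|V_t||V_{t+1}|\ge k_1-O(n^2\ell^2/\ln n). \tag{14}$$

The substitution defines $R_2$ and $H_2$, with the analogous bound. The sets $R_1$, $R_2$ and $V_tV_t$ are pairwise disjoint. Comparing with (12), we get $|H\cap R_i|=k_i+o(n^2)$, and $\eta_{tt}=o(1)$ for every $t$. Since $\eta_{13}+\eta_{31}\ge1$, it follows that

$$\sum_t\eta_{t,t+1}\,r_tr_{t+1}\le r_1r_2+o(n^2). \tag{15}$$

*Their position.* We claim that $\pi=\min_t(1-\eta_{t,t+1})$ is $o(1)$. If $\pi>0$, choose an arc $u_tv_{t+1}$ uniformly from $V_tV_{t+1}\setminus H$, independently for the four values of $t$. Then $v_t$ and $u_t$ are independent, and each takes any given value with probability at most $1/(\pi|V_t|)$. So the event that $v_t=u_t$ or $v_tu_t\in H$ has probability at most $(\eta_{tt}+1/|V_t|)/\pi^2$.

One of these four events always occurs, since otherwise we would have a cycle of the last order in (13) avoiding $H$. Thus $\pi^2\le\sum_t(\eta_{tt}+1/|V_t|)=o(1)$, as claimed.

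Fix $t$ with $\eta_{t,t+1}=1-o(1)$. By (15), the other three densities $\eta_{t',t'+1}$ are $o(1)$, and $r_tr_{t+1}=r_1r_2+o(n^2)$. There are two cases.

**Case 1:** $t\in\{1,2\}$. Let $U=V_tV_{t+1}\cup V_1V_3$. This is a rectangle in $B_2$.

**Case 2:** $t\in\{3,4\}$. Let $U=V_tV_{t+1}\cup V_3V_1$. This is a rectangle in $B_4$. Here $r_1r_4\le r_tr_{t+1}$, so $r_4=r_2+o(n)$.

In both cases $|U|=k_1+o(n^2)$.

*Their cost.* All but $o(n^2)$ arcs of $U$ lie on a lowering cycle of length at most four whose other arcs avoid $H$. To see this, take a uniform random cycle of order $(1,2,3,4)$ for $V_tV_{t+1}$, of order $(1,3,4)$ for $V_1V_3$ in Case 1, and of order $(1,2,3)$ for $V_3V_1$ in Case 2. Each time, the other arcs avoid $H$ with probability $1-o(1)$. Hence all but $o(n^2)$ cells $p\in U$ satisfy

$$c_p\ge(1-2\varepsilon)/d_1-3\tau\ge(1-3\varepsilon)/d_1. \tag{16}$$

These cells lie in $H_1$, and $|H_1|\le k_1+o(n^2)$. So $H_1$ and $U$ differ in $o(n^2)$ cells.

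By (14) and (i), we can choose $W_1\subseteq H_1\setminus L$ with exactly $k_1'$ cells. It also differs from $U$ in $o(n^2)$ cells. Choose $W_2\subseteq H_2\setminus L$ in the same way. This gives (iii).

Let $E$ consist of the cells of $W_1$ violating (16), and the cells of $W_2$ violating its analogue. Then $c_p\ge1/\omega_p$ on $W_1\cup W_2$, and (ii) follows from $cx<1$. ∎

**Proof of Theorem 1.** Lemmas 2 and 3 give the lower bound. By (11), it remains to bound the measure of the regular points of $P\setminus Q$.

The array has at most $4^n$ rectangles, and $e^{o(n^2)}$ subsets of size $o(n^2)$. So there are only $e^{o(n^2)}$ choices for $(d_1,d_2,L,W_1,W_2,E)$ in Lemma 5. Fix one, and let $X$ be the set of points of $P$ satisfying (i) and (ii) for it.

Apply Lemma 1 with the following parts: $L$, with weight $2\ell$; $W_1\cup W_2$, with the weights in (ii); and the remainder of each block $B_t$, with weight $r_t$. Let $b_t$ be the size of this remainder, and write $\Psi(\mu,b)=(n\mu)^b/b!$. Divide by (5), and multiply the numerator and the denominator by $n^{n^2}$. This gives

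$$\nu(X)\le e^{o(n^2)}\,\Psi(2\ell,|L|)\;\frac{(nd_1)^{k_1'}(nd_2)^{k_2'}}{(k_1'+k_2')!}\;\prod_{t=1}^4\frac{\Psi(r_t,b_t)}{\Psi(r_t,|B_t|)}.$$

We estimate the factors using $\ln\Psi(\mu,b)=b\ln(en\mu/b)+O(\ln n)$. By the two bounds on $|L|$ in (i),

$$\Psi(2\ell,|L|)\le e^{o(n^2)}n^{-|L|}\le e^{o(n^2)}n^{-(4-6/\ell)n(d_1+d_2)}.$$

The next factor equals $e^{o(n^2)}(en^2/k)^k\prod_i(d_i/n)^{k_i'}$.

For the product over the blocks, note that $r_4=r_2+o(n)$ implies $|B_4|=|B_2|+o(n^2)$, and similarly for $B_3$ and $B_1$. So in every case of (iii) we may compute as if $W_1\subseteq B_2$ and $W_2\subseteq B_1$. Since $|B_2|-k_1=r_2(n-n_2)$ and $|B_1|-k_2=r_1n_2$, the product equals

$$e^{o(n^2)}\,\frac{\Psi(r_2,r_2(n-n_2))}{\Psi(r_2,n_1(n-n_2))}\cdot\frac{\Psi(r_1,r_1n_2)}{\Psi(r_1,n_1n_2)}=e^{o(n^2)}\,\Gamma\prod_{i=1}^2\Big(\frac{n_1k_i}{e\,n\,r_1r_2}\Big)^{k_i}.$$

Combining these estimates, we obtain

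$$\nu(X)\le e^{o(n^2)}\,\Gamma\prod_{i=1}^2\Big(\frac{n\,n_1k_i}{r_1r_2k}\Big)^{k_i}f_i(d_i),\qquad f_i(d)=\Big(\frac dn\Big)^{k_i'}n^{-(4-6/\ell)nd}. \tag{17}$$

The function $f_i$ attains its maximum over $d>0$ at $d=k_i'/((4-6/\ell)\,n\ln n)$. Since $(k_i-k_i')\ell=o(n^2)$,

$$f_i(d_i)\le e^{o(n^2)}\Big(\frac{k_i}{4e\,n^2\ln n}\Big)^{k_i}. \tag{18}$$

Substituting (18) in (17) gives $\nu(X)\le e^{o(n^2)}\Phi$. Summing over all the choices proves the upper bound.

If all $r_t=n/4$, then $k_1=k_2=n^2/8$ and $\Gamma=2^k$. So $\Phi=2^k(8e\ln n)^{-k}=(4e\ln n)^{-n^2/4}$. ∎

**Proof of Theorem 2.** The inequalities used in Lemma 3 have integer coefficients of absolute value at most $d_1\le n/\ln n$. Together with Theorem 1, this proves (ii).

For (i), repeat the preceding proof for the regular points of $P\setminus P_\Delta$. By Lemma 5, we need only the choices in which $d_i\le16\beta n/\ln n$ for some $i$. For that $i$,

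$$f_i(d_i)\le e^{o(n^2)}(16\beta/\ln n)^{k_i}.$$

Using this in place of (18) multiplies the bound on $\nu(X)$ by $(64e\beta n^2/k_i)^{k_i}$. Since $k_i\ge2\rho^2n^2$, this factor is at most $e^{-2n^2}$ for a sufficiently small $\beta=\beta(\rho)$. Adding (11), we get

$$\nu(P\setminus P_\Delta)\le e^{-2n^2+o(n^2)}\Phi.$$

Now (i) follows from Theorem 1. ∎

# 3 Summary and Concluding Remarks

For the partitioned case with all four block quotas linear in $n$, we have determined the relative volume of $P\setminus Q$ up to a factor $e^{o(n^2)}$. The logarithm in the answer comes from a balance between two effects. A nearly isolated alternating cycle of length $4d$ costs a factor of about $n^{-4dn}$ in volume. Preventing the rest of the matrix from compensating for that cycle costs a factor of about $(d/n)^k$. The product is largest when $d$ is of order $n/\ln n$. This is also the order of the coefficients needed to cut off more than an exponentially small share of $P\setminus Q$.

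Our proofs use the assumption $r_t\ge\rho n$ throughout, and we do not know the missing volume when some $r_t=o(n)$. Theorem 2(ii) is accurate only to a factor $e^{o(n^2)}$. It remains open whether inequalities with coefficients $O(n/\ln n)$ cut off a share of $P\setminus Q$ tending to one.

# 4 References

[1] M. Akbarpour and A. Nikzad, "Approximate Random Allocation Mechanisms", *Review of Economic Studies*, 87(2020)2473-2510.

[2] A. Y. Alfakih, T. Yi, and K. G. Murty, "Facets of an Assignment Problem with a 0–1 Side Constraint", *Journal of Combinatorial Optimization*, 4(2000)365-388.

[3] A. Barvinok and M. Rudelson, "A Quick Estimate for the Volume of a Polyhedron", arXiv:2112.06322.

[4] A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer, "Budgeted Matching and Budgeted Matroid Intersection via the Gasoline Puzzle", *Mathematical Programming*, 128(2011)355-372.

[5] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom, "Designing Random Allocation Mechanisms: Theory and Applications", *American Economic Review*, 103(2013)585-623.

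[6] E. R. Canfield and B. D. McKay, "The Asymptotic Volume of the Birkhoff Polytope", *Online Journal of Analytic Combinatorics*, 4(2009).

[7] X. Jia, O. Svensson, and W. Yuan, "The Exact Bipartite Matching Polytope Has Exponential Extension Complexity", *Proceedings of SODA 2023*; arXiv:2211.09106.

[8] J. Lee and W. D. Morris, "Geometric Comparison of Combinatorial Polytopes", *Discrete Applied Mathematics*, 55(1994)163-182.

[9] J. Lee, D. Skipper, and E. Speakman, "Algorithmic and Modeling Insights via Volumetric Comparison of Polyhedral Relaxations", *Mathematical Programming*, 170(2018)121-140.

[10] M. Nägele, C. Nöbel, and R. Zenklusen, "On the Complexity of the Odd-Red Bipartite Perfect Matching Polytope", arXiv:2603.18232, 2026.

[11] J. E. Spingarn, "An Inequality for Sections and Projections of a Convex Set", *Proceedings of the American Mathematical Society*, 118(1993)1219-1224.

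[12] R. Yuster, "Almost Exact Matchings", *Algorithmica*, 63(2012)39-50.
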